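\documentclass[preprint,3p,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{^{\top}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\Maj}{\mathrm{Maj}}

\begin{document}
\begin{frontmatter}

\title{Edge Attacks Reduce Graph Convolutional Networks to Decision Lists:\\
Sharp Limits of Robust Margin Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

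\begin{abstract}
Robust generalization bounds for graph convolutional networks (GCNs) have been stated for an attacker who may replace the adjacency matrix by any other one. These bounds contain no factor for the edge attack and none for the node degree. We determine what they can certify. The largest normalized margin that an $l$-layer GCN can keep on $n$ nodes has order $n^{-1/3}$ for even $l$ and $n^{-(l-1)/(3l-2)}$ for odd $l$, and we find its order under all limits on the maximum and average degree of the attacked graph. On categorical features without rare types, the robustly correct predictions of a bias-free ReLU GCN, whatever its size and weights, agree with a decision list that reads only which node types are present. For $r$ types and attacks of maximum degree $d$, we give a problem of polynomial clean complexity on which robust accuracy $\frac12+\frac q{2r}$ requires a norm-to-margin ratio of $d^{\,q(l-1)/(2l-1)}$, up to factors independent of $d$, and this is attained. Finally, order $n^{3/4}$ minority nodes are necessary and sufficient for the attacker to hide a majority from every model that begins with a graph convolution.
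\end{abstract}

\begin{keyword}
adversarially robust generalization \sep lower bounds \sep graph convolutional networks \sep extremal graphs
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sc:intro}

The graph convolutional network (GCN) of \citet{kipf} alternates a degree-normalized aggregation over neighbors with a shared nonlinear map. Its predictions can be changed by inserting and deleting edges \citep{dai,zugner}. One would therefore like a guarantee that robustness to such changes carries over from training graphs to new graphs.

For clean graph classification, \citet{liao} prove a PAC-Bayesian margin bound that grows like $d^{(l-1)/2}$, where $d$ is the maximum degree and $l$ is the depth. \citet{sunlin} remove this factor. They also allow an attacker who moves the feature matrix by $\epsilon$ and chooses an \emph{arbitrary} adjacency matrix. For width $h$, features with $\|X\|_2\le B$ and $m$ samples, their Theorem~4.2 states that, with probability $1-\delta$,
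\begin{equation}\label{eq:SL}
R_{\D,0}(f_w)\le \hat R_{S,\gamma}(f_w)+\cO\left(\sqrt{\frac{(B+\epsilon)^2l^2h\log(lh)\,\Phi(f_w)+\log(ml/\delta)}{\gamma^2m}}\right).
\end{equation}
Here $R$ and $\hat R$ are the expected and empirical robust margin losses, and $\Phi$ is at least the squared product of the spectral norms of the weights. The edge attack does not appear in the last term. The authors conclude that it matters for fitting the training data but has little effect on generalization. \citet{liang} keep the arbitrary edge attack and refine the dependence on width and weight norms.

An inequality like \eqref{eq:SL} is useful only if some network makes both terms small at once. The works above do not examine when this is possible. We show that the attack imposes limits which no refinement of the complexity term can remove. Our results are as follows.

\begin{enumerate}
\item \emph{The robust margin.} We determine the largest possible normalized robust margin up to absolute constants, for every depth, graph size, and limit on the maximum and average degree of the attacked graph (Theorem~\ref{thm:margin}). It decays polynomially, with exponents that depend on the parity of the depth.

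\item \emph{The robust risk.} On categorical features without rare types, a GCN is robustly correct only where an associated decision list is correct (Theorem~\ref{thm:list}). The list sees which types occur but not how often. Thus the left side of \eqref{eq:SL} is close to $1/2$ or larger, for every GCN, if two equally likely classes differ only in the frequencies of their node types.

\item \emph{The complexity term.} When a robust GCN exists, its norm can be exponentially large. We find the trade-off between robust accuracy and norm on an explicit distribution with $r$ node types (Theorem~\ref{thm:norm}). On it, \eqref{eq:SL} needs $d^{\Omega(r)}$ samples to certify a small error, although $\cO(r)$ samples suffice for learning.

\item \emph{The number of outliers.} A GCN of odd depth $l$ can robustly recognize the majority of two node types up to $\Theta(n^{(2l-1)/(3l-2)})$ minority nodes. If everything after the first aggregation is replaced by an arbitrary function, the threshold rises only to $\Theta(n^{3/4})$ (Theorem~\ref{thm:majority}).
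\end{enumerate}

The results have a common cause. Symmetric normalization gives the propagation matrix $P$ spectral norm one, which is what makes \eqref{eq:SL} free of the degree. It does not preserve the weight of a node in the mean readout. By attaching most nodes of a set to a few nodes of much larger degree in the same set, the attacker makes the whole set almost weightless. The attacker can do this to the nodes that support the true label and leave the others at full weight. The main technical step is to find how small the weight $\one\T P^t\one$ of a graph can be.

\textbf{Notations.} We write $[r]=\{1,\dots,r\}$ and $a_+=\max\{a,0\}$. The column vector of ones is $\one$, and $\one_U$ is the indicator vector of a node set $U$. Inequalities between vectors or matrices are entrywise. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C,C_0$ denote positive absolute constants; $c$ and $C$ may change between statements.

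Section~\ref{sc:related} reviews earlier work and Section~\ref{sc:prelim} fixes the setting. Section~\ref{sc:main} states and proves the results, and Section~\ref{sc:discussion} discusses their scope. Two steps of the extremal construction are in the appendix.

\section{Related Work}\label{sc:related}

\textbf{Generalization Bounds.} Spectrally normalized PAC-Bayesian bounds originate with \citet{neyshabur} and are extended to norm-bounded attacks by \citet{xiao}. For clean graphs, bounds are given by \citet{garg}, \citet{liao}, \citet{ju} and \citet{yi}. The works closest to ours are \citet{sunlin} and \citet{liang}, whose edge attack we adopt. They give upper bounds in terms of a robust margin, and leave open how large that margin can be.

\textbf{Limits of Robustness and Expressiveness.} For feedforward networks, \citet{yin} show that $\ell_\infty$ attacks introduce the input dimension into the Rademacher complexity, and \citet{li} show that robust generalization can require exponentially large networks. For graphs, \citet{kenlay} bound the change of the output under rewiring. \citet{geisler} study the breakdown point of a single aggregation step when some neighbors have arbitrarily corrupted embeddings; in our outlier problem the features are fixed and only the edges change. \citet{xu} observe that mean aggregation captures the distribution of a multiset and max aggregation its underlying set. Theorem~\ref{thm:list} shows that under attack a GCN with mean readout retains only the latter. Over-smoothing \citep{oono} is a loss of information at large depth, whereas our results hold from a single convolution onward.

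\textbf{Extremal Graphs and Threshold Weights.} Apart from self-loops and a factor of two, $\one\T P\one$ is the Randi\'c index. \citet{bollobas} show that this index is at least $\sqrt{n-1}$ for graphs without isolated nodes, and at least of the order of the square root of the number of edges. Lemma~\ref{lem:lower}(iii) is a version of the second bound for walks. Its proof applies Jensen's inequality along a stationary walk, a device used by \citet{alon}. Decision lists are due to \citet{rivest}. It is classical that an alternating list needs exponentially large weights as a threshold function; see \citet{beigel}. Theorem~\ref{thm:norm} uses the same chain of inequalities. In our example the clean problem is solved with weights $\pm1$, and the chain is forced by the attacker.

\section{Preliminaries}\label{sc:prelim}

\subsection{Problem Setup}

A sample is a graph $G=(X,A)$ with a label $y\in\{-1,1\}$. The rows of $X\in\R^{n\times h_0}$ are node features, and $A$ is the adjacency matrix of a simple undirected graph. \emph{Degrees count the self-loop}: $d_v=1+\sum_uA_{uv}$. Put $D=\operatorname{diag}(d_v)$, $\vol=\sum_vd_v$ and $P=D^{-1/2}(A+I)D^{-1/2}$.

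\textbf{GCN.} We use the model of \citet{sunlin} with two classes. For $l\ge2$ and the ReLU $\sigma$,
\[
H_0=X,\qquad H_j=\sigma(PH_{j-1}W_j)\quad(j\in[l-1]),\qquad f_w(G)=\tfrac1n\one\T H_{l-1}W_l\in\R^{1\times2}.
\]
The widths are arbitrary. Throughout, $t=l-1$ is the number of convolutions. The score is $F_w=(f_w)_1-(f_w)_2$, so the margin is $yF_w(G)$. Let
\[
\Pi(w)=\prod_{j=1}^l\|W_j\|_2,\qquad
\Phi(f_w)=\Pi(w)^2\sum_{j=1}^l\frac{\|W_j\|_F^2}{\|W_j\|_2^2}\ \ge\ \Pi(w)^2 .
\]
For $\beta\in\R^{h_0}$, the \emph{linear GCN} has $W_1=(\beta,-\beta)$ and $W_2=\dots=W_l=I_2$. Since $P\ge0$ and $\sigma(a)-\sigma(-a)=a$, it satisfies
\begin{equation}\label{eq:linear}
F_w(X,A)=\tfrac1n\one\T P^tX\beta,\qquad \Pi(w)=\sqrt2\,\|\beta\|_2 .
\end{equation}

\textbf{Edge Attack.} Fix $d,k\ge1$. Let $\cA_n$ be the set of graphs on $n$ nodes with $\max_vd_v\le d$ and $\vol\le kn$. We call these graphs \emph{admissible}. Edgeless graphs are admissible, and so are disjoint unions of admissible graphs. The attacker keeps $X$ and replaces $A$ by any admissible graph. The \emph{unrestricted attack} $d=k=n$ is the edge attack in \eqref{eq:SL}. Our negative results remain true for any stronger attacker, in particular for one who also perturbs features.

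\textbf{Margin Loss.} The robust margin and the robust margin loss are
\[
RM_w(G,y)=\min_{A'\in\cA_n}yF_w(X,A'),\qquad
R_{\D,\gamma}(f_w)=\Pr_{(G,y)\sim\D}\{RM_w(G,y)\le\gamma\}.
\]
The same loss on an i.i.d.\ sample $S$ of size $m$ is $\hat R_{S,\gamma}(f_w)$.

\subsection{Background on the Propagation Matrix}

The matrix $P$ is symmetric and nonnegative, and it is similar to the stochastic matrix $D^{-1}(A+I)$. Hence $\|P\|_2=1$. The vector $\psi=(\sqrt{d_v})_v$ satisfies $P\psi=\psi$ and $\|\psi\|_2^2=\vol$. Even powers of $P$ are positive semidefinite, so
\begin{equation}\label{eq:psd}
x\T P^jx\ge (x\T\psi)^2/\vol\qquad\text{for all $x$ and all even $j\ge0$}.
\end{equation}
Our central quantity is the least weight that the attacker can give to $N$ nodes,
\[
\kappa(N)=\min_{A\in\cA_N}\one\T P^t\one .
\]
To describe it, let $\theta=0$ if $t$ is odd and $\theta=1/t$ if $t$ is even. For real $N>0$ put
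\begin{equation}\label{eq:rho}
\rho_\infty=\min\left\{d^{\frac t{2t+1}},\,k^{\frac1{1+\theta}}\right\},\qquad
\rho(N)=\min\left\{N^{\frac1{3+\theta}},\,\rho_\infty\right\}.
\end{equation}
Both $\rho(N)$ and $N/\rho(N)$ are nondecreasing in $N$.

\subsection{Assumptions}

Each assumption is used only where it is named.

\begin{assumption}\label{as:rows}
Every row of $X$ has Euclidean norm at most $b$.
\end{assumption}

This is the normalization of \citet{liao} and \citet{liang}. The condition $\|X\|_2\le B$ of \citet{sunlin} implies it with $b=B$.

\begin{assumption}\label{as:types}
Every row of $X$ is one of $r$ fixed distinct vectors $x_1,\dots,x_r$, called \emph{types}. Every type that occurs in a graph occurs there at least $\nu$ times.
\end{assumption}

One-hot node labels are the usual example of types. For the unrestricted attack and fixed $r$, we will need only $\nu=\cO(n^{5/7})$.

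\section{Limits of Robust Generalization Bounds}\label{sc:main}

We first determine the robust margin. We then use the extremal graphs to bound the robust risk, the weight norms and the number of outliers.

\subsection{The Robust Margin of GCN}

\begin{theorem}[Optimal Robust Margin]\label{thm:margin}
For all $l\ge2$ and $n,d,k\ge1$,
\begin{equation}\label{eq:kappa}
\frac n{\rho(n)}\le\kappa(n)\le C_0\,\frac n{\rho(n)} .
\end{equation}
Under Assumption~\ref{as:rows}, every $l$-layer GCN and every sample satisfy
\begin{equation}\label{eq:margin}
RM_w(G,y)\le\sqrt2\,b\,\Pi(w)\,\frac{\kappa(n)}n ,
\end{equation}
and equality holds for some nonzero GCN and some sample. If biases and arbitrary $1$-Lipschitz activations are allowed, then \eqref{eq:margin} holds for at least one of any two $n$-node samples with opposite labels.
\end{theorem}

For the unrestricted attack, the best normalized margin $RM_w/(b\,\Pi(w))$ is therefore
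\[
\Theta\big(n^{-1/3}\big)\ \text{ for even } l,\qquad\qquad
\Theta\big(n^{-\frac{l-1}{3l-2}}\big)\ \text{ for odd } l .
\]
If only the maximum degree is limited ($k=d$) and $n\ge d^{3/2}$, it is $\Theta(d^{-(l-1)/(2l-1)})$. On every data set, either $\hat R_{S,\gamma}(f_w)=1$ or $B^2\Phi(f_w)/\gamma^2\ge c\rho(n)^2$.

The proof needs three lemmas. The first gives lower bounds on the weight of a node set.

\begin{lemma}\label{lem:lower}
For every graph with degrees at most $d$, every nonempty node set $U$ and every $t\ge1$,
\[
\text{\rm(i)}\ \ \one\T P^t\one_U\ge|U|\,d^{-\frac t{2t+1}},\qquad
\text{\rm(ii)}\ \ \one_U\T P^t\one_U\ge|U|\Big(\frac{|U|}{\vol}\Big)^{\frac1{1+\theta}},\qquad
\text{\rm(iii)}\ \ \one\T P^t\one\ge\sqrt{\vol}.
\]
\end{lemma}

\begin{proof}
(i) The walk that stays at $u$ gives $(P^t\one)_u\ge d_u^{-t}$. Since $\one\ge\psi/\sqrt d$, we also have $(P^t\one)_u\ge\sqrt{d_u/d}$. The geometric mean of these bounds with weights $\frac1{2t+1}$ and $\frac{2t}{2t+1}$ is $d^{-t/(2t+1)}$. Sum over $u\in U$.

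(ii) Let $t$ be odd. From $P\ge D^{-1}$ and the AM--GM inequality, entrywise,
\[
P^t\ge\tfrac12\left(D^{-1}P^{t-1}+P^{t-1}D^{-1}\right)\ge D^{-1/2}P^{t-1}D^{-1/2}.
\]
Applying \eqref{eq:psd} to $x=D^{-1/2}\one_U$ gives $\one_U\T P^t\one_U\ge|U|^2/\vol$.

Let $t$ be even. Write $Q=\one_U\T P^t\one_U/|U|$, and let $\bar\psi$ be the mean of $\psi$ over $U$. By \eqref{eq:psd}, $Q\ge\bar\psi^2|U|/\vol$. The constant walks and Jensen's inequality give $Q\ge|U|^{-1}\sum_{u\in U}\psi_u^{-2t}\ge\bar\psi^{-2t}$. Hence $Q^{1+1/t}\ge|U|/\vol$.

(iii) Let $Y_0,Y_1,\dots$ be the walk with transition matrix $D^{-1}(A+I)$, started from its stationary law $\Pr(Y_0=v)=d_v/\vol$. Since $P^t_{uv}=\sqrt{d_u/d_v}\,\Pr(Y_t=v\mid Y_0=u)$, Jensen's inequality and stationarity give
\[
\one\T P^t\one=\vol\cdot\,\E\big[(d_{Y_0}d_{Y_t})^{-1/2}\big]\ge\vol\cdot\exp(-\E\log d_{Y_0}).
\]
Conditioning does not increase Shannon entropy, so
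\[
\E\log d_{Y_0}=\Ent(Y_1\mid Y_0)\le\Ent(Y_1)=\log\vol-\E\log d_{Y_0}.
\]
Thus $\E\log d_{Y_0}\le\frac12\log\vol$, which proves (iii).
\end{proof}

The second lemma gives graphs that meet all three constraints in \eqref{eq:rho} simultaneously. For integers $1\le s\le p$, define $\cK(p,s)$ as follows. Take a clique $V$ on $sp^2$ nodes and divide it into $p^2$ groups of size $s$. For each group add $sp$ new nodes, called leaves, that are adjacent exactly to that group. The set $L$ of leaves has size $sp^3$, and the degrees on $L$ and $V$ are
\begin{equation}\label{eq:degrees}
d_L=s+1,\qquad d_V=sp(p+1).
\end{equation}
The graph has $sp^2(p+1)\le2sp^3$ nodes, maximum degree at most $2sp^2$, and average degree $\frac{p(s+1)}{p+1}+sp\le2sp$.

\begin{lemma}\label{lem:gadget}
For every $t\ge1$ and $p\in\{1,2,4,\dots\}$ there is a graph with $N\le8p^{3+\theta}$ nodes, maximum degree at most $8p^{2+1/t}$ and average degree at most $8p^{1+\theta}$, such that $\one\T P^t\one\le54N/p$.
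\end{lemma}

\begin{proof}
Let $s$ be the least power of two with $s\ge p^{1/t}$. Then $s\le p$ and $s\le2p^{1/t}$. Suppose that $t$ is even or that $p\le2^t$. In both cases $s\le2p^\theta$, so $\cK(p,s)$ meets the requirements on size and degrees.

The span of $\one_L$ and $\one_V$ is invariant under $P$ and contains $\one$ and $\psi$. The trace of $P$ on this span is $\frac1{s+1}+\frac p{p+1}$. Its eigenvalues there are therefore $1$, with eigenvector $\psi$, and $\lambda=\frac1{s+1}-\frac1{p+1}\in[0,1/s]$. By \eqref{eq:degrees}, $\one\T\psi\le2sp^3\sqrt{2s}$ and $\vol\ge s^2p^4$. Hence
\[
\one\T P^t\one\le\frac{(\one\T\psi)^2}{\vol}+\lambda^tN\le8sp^2+\frac Np\le\frac{9N}p .
\]
The remaining case, odd $t$ and $p>2^t$, needs a bipartite graph and is treated in \ref{app:odd}.
\end{proof}

The third lemma assembles such graphs on a prescribed number of nodes. It is proved in \ref{app:tiling}.

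\begin{lemma}\label{lem:tiling}
Let $a\in[3,4]$, and let $p_0$ be a power of two with $p_0^a\le n$. For each $p\in\{1,2,4,\dots,p_0\}$ let $N_p\le8p^a$ be a positive integer. Then $n=n_0+\sum_pc_pN_p$ for nonnegative integers $n_0,c_p$ with $n_0+\sum_pc_pN_p/p\le52n/p_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\textbf{Lower Bound on $\kappa$.} Take an admissible graph and put $\mu=\one\T P^t\one/n$. Lemma~\ref{lem:lower}, with $U$ the set of all nodes, gives
\[
\mu\ge d^{-\frac t{2t+1}},\qquad \mu^{1+\theta}\ge\frac n{\vol}\ge\frac1k,\qquad \mu^2\ge\frac{\vol}{n^2}.
\]
Multiplying the two inequalities that involve $\vol$ gives $\mu^{3+\theta}\ge1/n$. So $\mu\ge1/\rho(n)$.

\textbf{Upper Bound on $\kappa$.} If $\rho(n)<8$, the edgeless graph gives $\kappa(n)\le8n/\rho(n)$. Otherwise let $p_0$ be the largest power of two with $8p_0\le\rho(n)$. The graphs of Lemma~\ref{lem:gadget} with $p\le p_0$ are admissible. Apply Lemma~\ref{lem:tiling} to their sizes with $a=3+\theta$, and take $c_p$ disjoint copies of each graph together with $n_0$ isolated nodes. Weights add over disjoint unions, so $\kappa(n)\le54\cdot52\,n/p_0\le C_0n/\rho(n)$ with $C_0=54\cdot52\cdot16$.

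\textbf{Bound on the Margin.} Run the network on $(X,A)$ and $(X',A)$. For any biases and $1$-Lipschitz activations, the rows of the two representations satisfy
\[
\|(H_j-H_j')_v\|_2\le\|W_j\|_2\sum_uP_{vu}\|(H_{j-1}-H'_{j-1})_u\|_2 .
\]
Iterate this inequality and choose $A$ to attain $\kappa(n)$. This gives
\[
|F_w(X,A)-F_w(X',A)|\le\sqrt2\,\Pi(w)\frac{\kappa(n)}n\max_v\|X_v-X'_v\|_2 .
\]
For our GCN, $F_w(0,A)=0$, and taking $X'=0$ proves \eqref{eq:margin}. In general, if $X$ and $X'$ have opposite labels, the left side bounds the sum of their robust margins, and the maximum on the right is at most $2b$. This proves the last assertion. Equality in \eqref{eq:margin} holds for $X=b\one$, $y=1$, $W_1=\dots=W_{l-1}=1$ and $W_l=(1,-1)$.
\end{proof}

\subsection{The Robust Risk of GCN}

A \emph{decision list} consists of an ordering of the $r$ types and a sign for each type. On a graph, it outputs the sign of the first type in the ordering that occurs in the graph.

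Given a GCN, let $g_j$ be its score on the one-node graph with feature $x_j$. Let $\DL_w$ be the list that orders the types by decreasing $|g_j|$, breaking ties by index, and gives type $j$ the sign of $g_j$, with sign $1$ if $g_j=0$.

\begin{theorem}[Robust GCNs Are Decision Lists]\label{thm:list}
Let $G$ satisfy Assumption~\ref{as:types} with $\nu=2C_0n/\rho(n/r)$. For every $l$-layer GCN and every label $y$,
\[
RM_w(G,y)>0\quad\Longrightarrow\quad\DL_w(G)=y .
\]
Conversely, if the types are linearly independent, then for every decision list there is a linear GCN whose score is nonzero and has the sign given by the list on all $n$-node graphs with these types.
\end{theorem}

For one-hot features under Assumption~\ref{as:types}, the least robust risk of a GCN thus \emph{equals} the least error of a decision list. No restriction on width or weights is involved. The reason is that the attacker can make any GCN act linearly.

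\begin{lemma}\label{lem:mono}
Suppose that every row of $X$ is a type, and that type $j$ occurs $n_j$ times. Put $\kappa(0)=0$. For every choice of $\omega_j\in\{n_j,\kappa(n_j)\}$, $j\in[r]$, there is an admissible $A'$ such that every $l$-layer GCN satisfies $nF_w(X,A')=\sum_j\omega_jg_j$.
\end{lemma}

\begin{proof}
Place no edges between different types. On the nodes of type $j$, place the edgeless graph or a graph attaining $\kappa(n_j)$, according to $\omega_j$. Let $P_j$ be its propagation matrix. Let $z_i$ be the row $H_i$ computed on the one-node graph with feature $x_j$. Since $P_j\ge0$ and $\sigma$ is positively homogeneous, induction on $i$ shows that the block of $H_i$ on these nodes is $(P_j^i\one)z_i$. The block therefore contributes $(\one\T P_j^t\one)g_j=\omega_jg_j$ to $nF_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Put $a=1/(3+\theta)$. By \eqref{eq:kappa} and concavity,
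\[
\sum_i\kappa(n_i)\le C_0\sum_i\Big(n_i^{1-a}+\frac{n_i}{\rho_\infty}\Big)\le C_0n\Big((n/r)^{-a}+\frac1{\rho_\infty}\Big)\le\nu .
\]
Let $j$ be the type that decides $\DL_w(G)$, and suppose that $\DL_w(G)\ne y$. Then $yg_j=-|g_j|$, and $|g_i|\le|g_j|$ for every type $i$ in $G$. Use Lemma~\ref{lem:mono} with $\omega_j=n_j$ and $\omega_i=\kappa(n_i)$ for $i\ne j$. It gives $nyF_w(X,A')\le|g_j|(\nu-n_j)\le0$, so $RM_w(G,y)\le0$.

For the converse, number the types in the order of the list and let $\varsigma_j$ be their signs. Put $\Lambda=2n^{3/2}$, and choose $\beta$ with $\langle x_j,\beta\rangle=\varsigma_j\Lambda^{-j}$. By \eqref{eq:linear}, $nF_w=\sum_j\varsigma_j\Lambda^{-j}\one\T P^t\one_{U_j}$, where $U_j$ is the set of nodes of type $j$. These weights $\one\T P^t\one_{U_j}$ are nonnegative and sum to at most $n$. If $j$ is the first type present, its weight is at least $n^{-1/2}$ by Lemma~\ref{lem:lower}(i) with $d=n$. Hence $\varsigma_jnF_w\ge\Lambda^{-j}(n^{-1/2}-n/\Lambda)>0$.
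\end{proof}

The first consequence concerns the left side of \eqref{eq:SL}, so it limits every generalization bound for this model and attack.

\begin{corollary}\label{cor:half}
Let $\mu_1$ and $\mu_{-1}$ be mutually absolutely continuous laws on a bounded subset of $\R^{h_0}$. Under $\D_n$, let $y$ be uniform and let the $n$ rows of $X$ be i.i.d.\ from $\mu_y$. Consider the unrestricted attack. Suppose that the laws have finite support, or that the attacker may also move each row by a fixed distance $\epsilon>0$. Then
\[
\liminf_{n\to\infty}\ \inf_{l,\,w}R_{\D_n,0}(f_w)\ge\tfrac12 .
\]
\end{corollary}

\begin{proof}
In the second case, partition the bounded set into finitely many cells of diameter at most $\epsilon$, and let the attacker move each row to a fixed point of its cell. This reduces it to the first case. Both laws then give positive mass to the same $r$ types. At every depth, $\nu\le2C_0r^{2/7}n^{5/7}=o(n)$. So with probability $1-o(1)$ under either label, all $r$ types occur at least $\nu$ times. Every decision list is constant on this event, and Theorem~\ref{thm:list} applies.
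\end{proof}

For example, the type frequencies may be $(0.99,0.01)$ in one class and $(0.01,0.99)$ in the other. The second consequence is that depth, norms and margin can all be removed from \eqref{eq:SL} by post-processing the trained network.

\begin{corollary}\label{cor:post}
Let the types be linearly independent, and let the graphs drawn from $\D$ satisfy the assumption of Theorem~\ref{thm:list}. Let $f_{w'}$ be the linear GCN that computes $\DL_w$. With probability at least $1-\delta$, for all $w$,
\[
R_{\D,0}(f_{w'})\le\hat R_{S,0}(f_w)+C\sqrt{\frac{r+\log(1/\delta)}m}.
\]
\end{corollary}

\begin{proof}
A decision list is a homogeneous halfspace in the vector of the $r$ presence indicators, with weights $\pm2^{-j}$. So the lists have VC dimension at most $r$. For such a class, all empirical and expected errors differ by at most the last term, with probability at least $1-\delta$ \citep[Theorem~6.8]{ssbd}. By Theorem~\ref{thm:list}, the empirical error of $\DL_w$ is at most $\hat R_{S,0}(f_w)$, and its expected error equals $R_{\D,0}(f_{w'})$.
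\end{proof}

\subsection{The Weight Norms of Robust GCN}

We now give a distribution on which zero robust risk is attainable. Let $r$ be even and $n\ge4r^2$, and let the types be the unit vectors $e_1,\dots,e_r$. For $i\in[r]$, the graph $G_i$ has
\[
n_{ij}=\left\lceil\frac n{4(j-i+1)^2}\right\rceil\quad\text{nodes of type $j$, for } i<j\le r,
\]
and its remaining $n_{ii}$ nodes have type $i$. Its edges form any regular graph, and its label is $y_i=(-1)^i$. Let $\D^*$ be uniform on these $r$ samples. Rounding up at most doubles each count, so $\sum_{j>i}n_{ij}\le\frac n2(\frac{\pi^2}6-1)<\frac n3$. Consequently
\begin{equation}\label{eq:counts}
n_{ii}>\frac{2n}3,\qquad \frac n{4(j-i+1)^2}\le n_{ij}\le\frac n{(j-i+1)^2}\quad(i\le j\le r).
\end{equation}

\begin{theorem}[Robust Accuracy versus Norm]\label{thm:norm}
Let $l\ge2$, let $q\in[r]$ be even, and put $\rho_0=\rho(n/(4r^2))$.
\begin{enumerate}
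\item[(a)] A linear GCN with $\Pi(w)=\sqrt{2r}$ has clean margin above $1/3$ on every $G_i$.
\item[(b)] Every $l$-layer GCN and every $\gamma>0$ with $R_{\D^*,\gamma}(f_w)\le\frac12-\frac q{2r}$ satisfy
\[
\frac{\Pi(w)}\gamma\ge\Big(\frac{q^2}{16C_0r^2}\,\rho_0\Big)^q .
\]
\item[(c)] Some linear GCN and some $\gamma>0$ satisfy $R_{\D^*,\gamma}(f_w)\le\frac12-\frac q{2r}$ and
\[
\frac{\Pi(w)}\gamma\le3\sqrt r\,(8\rho_\infty)^q .
\]
\end{enumerate}
\end{theorem}

If $n\ge4r^2d^{3/2}$, then $\rho_0=\rho_\infty$. If also $k=d$, both equal $d^{(l-1)/(2l-1)}$. The least ratio $\Pi(w)/\gamma$ is then $d^{\,q(l-1)/(2l-1)}$ up to factors that depend only on $q$ and $r$.

\begin{proof}
(a) Take $\beta_j=(-1)^j$. On a regular graph $P\one=\one$, so the score \eqref{eq:linear} is the mean of $X\beta$. Now use $n_{ii}>2n/3$.

(b) \textbf{An Alternating Chain.} Let $I=\{i:RM_w(G_i,y_i)>\gamma\}$, so that $|I|\ge(r+q)/2$. List $I$ in increasing order, and let $q'$ be the number of maximal runs of equal parity. Consecutive elements of one run differ by at least two. Hence $r-1\ge2(|I|-1)-(q'-1)$, which gives $q'\ge2|I|-r\ge q$. We can therefore choose $i_1<\dots<i_q$ in $I$ with alternating labels.

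\textbf{One Link of the Chain.} Define the total support for and against the label of $G_i$ by
\[
u_i^+=\sum_{j\ge i}n_{ij}(y_ig_j)_+,\qquad u_i^-=\sum_{j\ge i}n_{ij}(-y_ig_j)_+ .
\]
Put $\tau=\rho_0/C_0$. Since $n_{ij}\ge n/(4r^2)$, \eqref{eq:kappa} gives $\kappa(n_{ij})\le n_{ij}/\tau$. Apply Lemma~\ref{lem:mono} with $\omega_j=\kappa(n_{ij})$ when $y_ig_j>0$ and $\omega_j=n_{ij}$ otherwise. For $i\in I$ this yields
\begin{equation}\label{eq:link}
u_i^+>\tau\,(u_i^-+\gamma n).
\end{equation}
Let $i'=i+\Delta$ with $\Delta\ge1$ odd. For $j\ge i'$, \eqref{eq:counts} gives
\[
\frac{n_{ij}}{n_{i'j}}\ge\frac14\Big(\frac{j-i'+1}{j-i+1}\Big)^2\ge\frac1{4(1+\Delta)^2}\ge\frac1{16\Delta^2}.
\]
As $y_{i'}=-y_i$, it follows that $u_i^-\ge u_{i'}^+/(16\Delta^2)$.

\textbf{Multiplying the Links.} Put $\Delta_a=i_{a+1}-i_a$ for $a<q$, and $\Delta_q=1$. These $q$ numbers sum to at most $r$, so their product is at most $(r/q)^q$. By \eqref{eq:link}, $u^+_{i_q}>\tau\gamma n$ and $u^+_{i_a}>\tau u^+_{i_{a+1}}/(16\Delta_a^2)$ for $a<q$. Therefore
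\[
u_{i_1}^+>16\,\gamma n\Big(\frac{\tau q^2}{16r^2}\Big)^q .
\]
On the other hand $|g_j|\le\sqrt2\,\Pi(w)$ for every $j$, so $u^+_{i_1}\le\sqrt2\,n\Pi(w)$. This proves (b).

(c) Put $\Lambda=8\rho_\infty$. Take $\beta_j=(-1)^j\Lambda^{-j}$ for $j\le q$ and $\beta_j=\Lambda^{-q}$ for $j>q$. After any admissible attack on $G_i$, the score is $\sum_{j\ge i}\pi_j\beta_j$, where $\pi_j=\one\T P^t\one_{U_j}/n\ge0$ and $\sum_j\pi_j\le1$. Since $|U_i|\ge n/2$, Lemma~\ref{lem:lower}(i) and (ii) give
\[
\pi_i\ge\max\left\{\tfrac12d^{-\frac t{2t+1}},\ \tfrac12(2k)^{-\frac1{1+\theta}}\right\}\ge\frac2\Lambda .
\]
For $i\le q$ the margin is thus at least $2\Lambda^{-i-1}-\Lambda^{-i-1}\ge\Lambda^{-q-1}$. For even $i>q$ it is at least $2\Lambda^{-q-1}$. These are $(r+q)/2$ samples. Take $\gamma=\Lambda^{-q-1}/2$, and note that $\Pi(w)\le\sqrt{2r}/\Lambda$.
\end{proof}

\subsection{The Number of Outliers}

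For an integer $0\le M<n/2$, let $\Maj_M$ be the following task. Every row of $X$ is $e_1$ or $e_2$, and the less frequent of the two occurs at most $M$ times. The label is $1$ if $e_1$ is the more frequent and $-1$ otherwise. A model \emph{solves} $\Maj_M$ if it is correct, without ties, for every such $X$ and every admissible $A$.

We consider GCNs and also arbitrary functions of $(A,PX)$. The second class contains every architecture that first aggregates the features with $P$, with any biases, activations, later layers and readout.

\begin{theorem}[Sharp Outlier Thresholds]\label{thm:majority}
Let $\rho_*=\min\{n^{1/4},d^{1/3},k^{1/2}\}$.
\begin{enumerate}
\item[(a)] If $M\ge C_0n/\rho(n)$, no $l$-layer GCN solves $\Maj_M$.
\item[(b)] If $l$ is odd and $M<n/(4\rho(n))$, a linear GCN solves $\Maj_M$.
\item[(c)] If $M\ge C_0n/\rho_*$, no function of $(A,PX)$ solves $\Maj_M$.
\item[(d)] If $M<n/(4\rho_*)$, some function of $(A,PX)$ solves $\Maj_M$.
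\end{enumerate}
\end{theorem}

Under the unrestricted attack, a GCN with two convolutions tolerates $\Theta(n^{5/7})$ outliers, and the best function of $(A,PX)$ tolerates $\Theta(n^{3/4})$. No decision list solves $\Maj_M$ on the graphs with exactly $M\ge1$ outliers. So (b) also shows that the order of $\nu$ in Theorem~\ref{thm:list} is optimal for odd $l$ and fixed $r\ge2$.

\begin{proof}
(a) By \eqref{eq:kappa} and the monotonicity of $N/\rho(N)$, we have $\kappa(n-M)\le M\le n-M$. Suppose that a GCN solves the task. Lemma~\ref{lem:mono}, applied to $n-M$ nodes of type $e_1$ and $M$ of type $e_2$, gives
\[
\kappa(n-M)g_1+Mg_2>0,\qquad (n-M)g_1+Mg_2>0 .
\]
A convex combination gives $g_1+g_2>0$. Exchanging the types gives $g_1+g_2<0$, a contradiction.

(b) Take $\beta=(1,-1)\T$, and let $U$ be the set of majority nodes. Since $t$ is even,
\[
nyF_w=(\one_U+\one_{U^c})\T P^t(\one_U-\one_{U^c})=\|P^{t/2}\one_U\|_2^2-\|P^{t/2}\one_{U^c}\|_2^2 .
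\]
The second norm is at most $\sqrt M$. By the triangle inequality, the first is at least $\sqrt{\kappa(n)}-\sqrt M$, which exceeds $\sqrt M$ by \eqref{eq:kappa}.

(c) In $\cK(p,p)$ we have $\sqrt{d_V}=p\sqrt{d_L}$ by \eqref{eq:degrees}. The closed neighborhood of a leaf contains one leaf and $p$ clique nodes. That of a clique node contains $p^2$ leaves and $p^3$ clique nodes. Hence
\[
P\one_L=P\one_V .
\]
This graph has $N_p\le2p^4$ nodes, of which at most $N_p/p$ lie in the clique. Its maximum degree is at most $2p^3$ and its average degree is at most $2p^2$.

Since $M<n/2$, the hypothesis forces $\rho_*\ge8$. Let $p_0$ be the largest power of two with $8p_0\le\rho_*$, and apply Lemma~\ref{lem:tiling} with $a=4$. We obtain an admissible disjoint union of such graphs and isolated nodes, in which at most $52n/p_0\le M$ nodes are not leaves. Let $L$ and $V$ now denote all its leaves and all its clique nodes. Then $X=(\one_L,\one-\one_L)$ and $X'=(\one_V,\one-\one_V)$ are instances of $\Maj_M$ with opposite labels, and $PX=PX'$.

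(d) Suppose that no such function exists. Then two instances with opposite labels have the same value of $(A,PX)$. Their first columns give an admissible graph and sets $U,V$ with $|U|\ge n-M>n/2$, $|V|\le M$ and $P\one_U=P\one_V$. Let $\bar\psi$ be the mean of $\psi$ over $U$. By Jensen's inequality and the symmetry of $P$,
\[
\frac{|U|}{\bar\psi^2}\le\sum_{u\in U}\frac1{d_u}\le\one_U\T P\one_U=\one_V\T P\one_V\le M .
\]
Multiplying $P\one_U=P\one_V$ by $\psi\T$ gives $|U|\bar\psi=\sum_{v\in V}\sqrt{d_v}\le(M\sum_{v\in V}d_v)^{1/2}$. Together these imply $|U|^3\le M^2\sum_{v\in V}d_v$.

Next, $\|P\one\|_2\le\|P\one_V\|_2+\|P\one_{U^c}\|_2\le2\sqrt M$. Lemma~\ref{lem:lower}(iii) with exponent $2$ therefore gives $\vol\le16M^2$. We conclude that
\[
n^3/8\le M^2\min\{16M^2,\ Md,\ kn\}.
\]
These three inequalities give $M\ge n/(4\rho_*)$, contrary to the hypothesis.
\end{proof}

The obstruction in (c) already occurs on small graphs. The graph $\cK(2,2)$ has $24$ nodes, and on it a $16{:}8$ majority and an $8{:}16$ majority have the same aggregated features.

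\subsection{Comparison}

Our results are consistent with \eqref{eq:SL}, and they show where the edge attack enters it. The following statement makes this explicit on a sample.

\begin{corollary}\label{cor:sample}
Let $r$ be a multiple of $4$, $k=d$, $n\ge4r^2d^{3/2}$ and $m\ge64r$. With probability at least $1-e^{-r}$ over a sample $S$ from $\D^*$, every $l$-layer GCN and every $\gamma>0$ satisfy
\[
\hat R_{S,\gamma}(f_w)>\frac18\qquad\text{or}\qquad
\frac{\Phi(f_w)}{\gamma^2}\ge\frac{\Pi(w)^2}{\gamma^2}\ge\Big(c\,d^{\frac{l-1}{2l-1}}\Big)^r .
\]
\end{corollary}

\begin{proof}
By Hoeffding's inequality and a union bound, the probability of each of the $2^r$ subsets of the support exceeds its empirical frequency by at most $1/8$, except with probability $2^re^{-m/32}\le e^{-r}$. In that event, $\hat R_{S,\gamma}\le1/8$ implies $R_{\D^*,\gamma}\le1/4$. Apply Theorem~\ref{thm:norm}(b) with $q=r/2$.
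\end{proof}

On $\D^*$ the smallest valid $B$ lies between $1$ and $\sqrt n$. By Theorem~\ref{thm:norm}(a), the clean bound of \citet{sunlin} certifies a small error with a number of samples polynomial in $n$, $l$ and $r$. By Corollary~\ref{cor:sample}, their robust bound needs $d^{\Omega(r)}$ samples once $d$ exceeds an absolute constant. The clean bound of \citet{liao} has a power of the degree whose exponent grows with the depth. Under edge attacks a power of the degree returns, with an exponent that grows with the feature dimension.

Improving the factors $l$ and $h$, as \citet{liang} do for $h$, cannot change this conclusion. It holds for every bound whose complexity term is at least a fixed positive power of $\Pi(w)/\gamma$. In contrast, some decision list has no error on $\D^*$. By the VC bound in Corollary~\ref{cor:post}, any list consistent with $\cO(r)$ samples has small constant error with high probability, and Theorem~\ref{thm:list} turns it into a GCN with the same robust risk. Bounds based on the normalized margin are therefore exponentially loose on this problem.

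\section{Discussion}\label{sc:discussion}

We determined the robust margin of a GCN under rewiring, characterized its least robust risk on one-hot features without rare types, and showed that robustness can require exponentially large weights. These limits come from the architecture. The message passing network of \citet{sunlin} receives $X$ directly at every layer, so it can ignore the edges and solve $\Maj_M$ for every $M<n/2$. One can also replace $P$ by the symmetric stochastic matrix with entries $1/\max\{d_u,d_v\}$ on edges. This matrix has spectral norm one and fixes $\one$, so the score \eqref{eq:linear} becomes independent of the graph.

Our attacker is strong, and the results do not address budgets of $o(n)$ edge changes. We have not optimized $C_0$. Theorems~\ref{thm:list}, \ref{thm:norm}(b) and \ref{thm:majority}(a) use the positive homogeneity of the bias-free model, and we do not claim them for networks with biases. The last assertion of Theorem~\ref{thm:margin} and Theorem~\ref{thm:majority}(c) do cover such networks.

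Two questions remain open. (i) What is the outlier threshold for even depth, where we have only the upper bound of Theorem~\ref{thm:majority}(a)? (ii) What is the exact base in Theorem~\ref{thm:norm} for the unrestricted attack and $l>2$, where $\rho_0$ and $\rho_\infty$ are different powers of $n$?

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gadget} for Odd $t$}\label{app:odd}

Let $t$ be odd and $p>2^t$. Recall that $s$ is a power of two with $p^{1/t}\le s\le\min\{p,2p^{1/t}\}$. We have
\begin{equation}\label{eq:ts}
ts\le2p .
\end{equation}
Indeed, this is clear for $t=1$. For $t\ge3$ we have $s\le2p^{1/3}$ and $t\le2^{2t/3}\le p^{2/3}$.

\textbf{The Graph.} Take an independent set $V$ of $p^2/s$ nodes, divided into $p^2/s^2$ groups of size $s$. For each group add $s^2p$ leaves adjacent exactly to that group. This gives a set $L$ of $p^3$ leaves. Finally add a set $Z$ of $sp^2$ nodes, each adjacent exactly to $V$. The graph is bipartite with sides $V$ and $L\cup Z$, and
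\[
d_L=s+1,\qquad d_V=1+s^2p+sp^2\in[sp^2,3sp^2],\qquad d_Z=1+p^2/s\in[p^2/s,2p^2/s].
\]
It has $N\in[p^3,3p^3]$ nodes, maximum degree at most $6p^{2+1/t}$ and $\vol\le7p^4$. Since $\theta=0$, it meets the requirements on size and degrees. Summing over the three classes also gives $\one\T\psi\le5\sqrt s\,p^3$.

Write $P=D^{-1}+\Gamma$, where $\Gamma$ is the off-diagonal part. Splitting each walk at its first self-loop gives
\begin{equation}\label{eq:split}
\one\T P^t\one=\one\T\Gamma^t\one+\sum_{j=0}^{t-1}(\Gamma^j\one)\T D^{-1}(P^{t-1-j}\one).
\end{equation}

\textbf{Walks without Self-Loops.} Such a walk of odd length has exactly one end in $V$. Using $\Gamma\le P$ and $\one_V\le\psi/\sqrt{d_V}$,
\[
\one\T\Gamma^t\one=2\,\one\T\Gamma^t\one_V\le\frac{2\,\one\T\psi}{\sqrt{d_V}}\le10p^2 .
\]

\textbf{Walks with a Self-Loop.} Put $\phi=(\sqrt s/p)\psi$ and $\alpha=1/(s+1)\le1/2$. Then $P\phi=\phi$. Moreover $\phi\ge1$ on $Z$ and $\phi\ge s$ on $V$, so $\one\le\one_L+\phi$. The vector $\Gamma\one_L$ vanishes outside $V$, and on $V$ it equals $s^2p/\sqrt{d_Ld_V}\le s$. Hence $\Gamma\one_L\le\phi$ and $P\one_L\le\alpha\one_L+\phi$. Iterating these inequalities gives
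\[
P^j\one\le\alpha^j\one_L+3\phi\quad(j\ge0),\qquad\qquad \Gamma^j\one\le2\phi\quad(j\ge1),
\]
and for $j=0$ we use $\one\le\one_L+2\phi$. We also have
\[
\one_L\T D^{-1}\one_L=\alpha p^3,\qquad \one_L\T D^{-1}\phi\le p^2,\qquad \phi\T D^{-1}\phi=\frac{Ns}{p^2}\le3sp .
\]
Since $\sum_j\alpha^j\le2$, the sum in \eqref{eq:split} is at most
\[
\alpha^{t-1}\one_L\T D^{-1}\one_L+(3+4)\,\one_L\T D^{-1}\phi+6t\,\phi\T D^{-1}\phi
\le\alpha^tp^3+7p^2+18tsp\le44p^2 .
\]
The last step uses $\alpha^t\le1/p$ and \eqref{eq:ts}. Altogether $\one\T P^t\one\le54p^2\le54N/p$. \qed

\subsection{Proof of Lemma~\ref{lem:tiling}}\label{app:tiling}

Choose the $c_p$ greedily, from $p=p_0$ down to $p=1$, and let $n_0$ be the final remainder. The term with $p=p_0$ contributes at most $n/p_0$. For $p<p_0$, the remainder left by the previous step is less than $N_{2p}\le128p^a$, so $c_pN_p/p\le128p^{a-1}$. As $a\ge3$, these terms sum to at most $\frac{128}3p_0^{a-1}\le43n/p_0$. Finally, $n_0<N_1\le8\le8n/p_0$. The total is at most $52n/p_0$. \qed

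\end{document}
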